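\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}\newcommand{\fP}{\mathfrak P}
\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\hm}{^{\mathsf H}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\rank}{rank}
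\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{High-SNR Capacity of Noncoherent Correlated Block-Fading SIMO Channels up to a Vanishing Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of noncoherent single-input multiple-output (SIMO) block-fading channels, under an average-power constraint, up to a term that vanishes as the signal-to-noise ratio $\rho$ grows. The fading may have any mean and any space-time covariance matrix. We require finite second moments, finite differential entropy on the complex affine hull of its support, and that no time slot has identically zero fading. The capacity per block is then $d\log\rho+m\log\log\rho+c+o(1)$. Here $d$ and $m$ are explicit integers, and $c$ is the finite value of an entropy maximization that involves neither noise nor $\rho$. For block-length $L\ge2$, we solve this maximization when $d=L$, and for Rayleigh fading when $d=L-1$. In these cases we also find the limiting distribution of the direction of every asymptotically optimal input; it need not be isotropic. The results sharpen the pre-log theorem of Morgenshtern \emph{et al.} and need neither its rank condition nor, apart from the formula for $d=L-1$, Gaussian fading.
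\end{abstract}

\section{Introduction}

In the noncoherent setting, where only the statistics of the fading are known, the high signal-to-noise ratio (SNR) capacity of Rayleigh block-fading channels is well understood at two extremes. If the fading is constant over a block of $L\ge2$ symbols, the single-input multiple-output (SIMO) capacity is $(1-1/L)\log\rho$ plus a known constant plus $o(1)$ \cite{HM,ZT,YDR}. If the covariance matrix of the block has full rank, capacity grows like $\log\log\rho$. The accompanying constant was found in \cite{LM} for $L=1$ and in \cite{LV} for one receive antenna.

Less is known when the $L\times L$ temporal covariance matrix $\tilde D\tilde D\hm$, with $\tilde D\in\C^{L\times Q}$, has rank $1<Q<L$. With one receive antenna the capacity pre-log is $1-Q/L$ \cite{LV}. For $R$ antennas with independent and identically distributed (i.i.d.) fading, Morgenshtern, Riegler, Yang, Durisi, Lin, Sturmfels, and B\"olcskei \cite{M} proved that it equals
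\begin{equation}\label{eq:old}
\min[1-1/L,\;R(1-Q/L)].
\end{equation}
They assume \emph{Property (A)}, that any $Q$ rows of $\tilde D$ are linearly independent, or a slightly weaker variant of it. Their bounds on capacity differ by an unspecified constant and, if $R(L-Q)<L-1$, by a multiple of $\log\log\rho$. Later work on generic multiple-input channels \cite{K}, non-Gaussian fading \cite{NYG}, and sparse channels \cite{X} also concerns the pre-log.

We prove that
\begin{equation}\label{eq:intro}
L\,C(\rho)=d\log\rho+m\log\log\rho+c+o(1)
\end{equation}
and identify $d$, $m$, and $c$. The result holds for every fading law that meets the moment and entropy conditions of Section~\ref{sec:model}, including Rayleigh and Rician fading with arbitrary space-time covariance. Our main contribution is the constant $c$. To our knowledge, even its existence was open for $1<Q<L$. In general we express it as a supremum that does not involve the SNR. In the regime $R(L-Q)\ge L-1\ge1$ of \cite{M}, among others, we reduce it to an explicit integral and find asymptotically optimal inputs.

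The proof has two main ingredients. The first is a duality bound, in the sense of \cite{LM}, that charges a penalty for weak input symbols. It forces nearly optimal inputs into compact sets. The second is a limit theorem for the entropy of a noisy point on an algebraic cone.

Several tools come from earlier work. Entropy with respect to Hausdorff measure is studied in \cite{KPRH}. Our proof that it is finite adapts the change of variables in \cite{M} and its finite-to-one version in \cite{K}. Log-uniform inputs are from \cite{LM}, and beta-distributed input power is from \cite{YDR}. The minimum that defines $d$ is a Dilworth truncation \cite{Lov}. For zero mean, the underlying dimension formula belongs to the theory of multiview varieties \cite{Li,CT}; see \cite{ADT} for a closely related formula. We include a short proof that covers nonzero means.

\subsubsection*{Notation}
Random vectors are in boldface and logarithms are natural. For $z\in\C^L$ and a vector $a=(a_1,\dots,a_L)$ with vector components $a_i$, we put $z\cdot a=(z_1a_1,\dots,z_La_L)$. The matrices of the maps $a\mapsto x\cdot a$ and $a\mapsto\xi\cdot a$ are $X$ and $\Xi$. A subscript $\cA\subseteq\cL=\{1,\dots,L\}$ restricts an object to the slots in $\cA$. The line spanned by $a\neq0$ is $[a]$. We write $\pdet$ for the product of the nonzero eigenvalues, $\psi$ for the digamma function, and $t^+=\max(t,0)$.

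The entropy of $\bv\sim P$ with respect to a measure $\omega$ is $h_\omega(\bv)=-\E\log(dP/d\omega)$, or $-\infty$ if there is no density. Without a subscript, $h$ refers to Lebesgue measure for vectors and to the uniform probability measure for lines and phases. We repeatedly use that relative entropy $D(\cdot\|\cdot)$ is jointly lower semicontinuous under weak convergence \cite{Pos}. The letter $\kappa$ denotes finite constants that do not depend on $\rho$ or on the input value.

\section{System Model}\label{sec:model}

In each block, the $R$ receive antennas observe
\begin{equation}\label{eq:io}
\by_i=\sqrt\rho\,x_i\bh_i+\bw_i\in\C^R,\qquad i\in\cL.
\end{equation}
The input $\bx$, the fading $\bh=(\bh_1,\dots,\bh_L)$, and the noise $\bw\sim\CN(0,I)$ are independent. Fading and noise are i.i.d. across blocks. We abbreviate $\xi=\sqrt\rho\,x$. The capacity is
\[
C(\rho)=\frac1L\sup_{\E\|\bx\|^2\le L}I(\bx;\by).
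\]

Suppose that $\bh$ has mean $\mu$ and covariance matrix $\Sigma=DD\hm$, where $D$ has full column rank $q$. Then $\bh=\mu+D\bs$, where $\bs\in\C^q$ has mean zero and identity covariance. We assume throughout:

\emph{Property (E):} $\E\|\bh\|^2<\infty$, $h(\bs)>-\infty$, and no $\bh_i$ is almost surely (a.s.) zero.

The entropy condition is void if $q=0$. It says that
\[
\Delta=D(P_{\bs}\|\CN(0,I))=q\log(\pi e)-h(\bs)
\]
is finite. For Rayleigh and Rician fading, $\Delta=0$.

Let $N_i$ be the dimension of the linear span of the support of $\bh_i$. The part of $\by_i$ orthogonal to this span is independent noise. We discard it and, in orthonormal coordinates, regard $\bh_i,\bw_i,\by_i$ as elements of $\C^{N_i}$. Put $N_\cA=\sum_{i\in\cA}N_i$. Let $\cH_\cA$ be the column space of $\Sigma_\cA$, let $\cH=\cH_\cL$, and define
\[
r(\cA)=\rank\Sigma_\cA,\qquad
\theta(\cA)=\begin{cases}1,&\mu_\cA\in\cH_\cA,\\0,&\text{otherwise.}\end{cases}
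\]
Being the rank of a set of rows of $D$, the function $r$ is submodular.

\section{Intuitive Analysis}

This section is motivation only and is not used in the proofs.

Consider the noiseless outputs $x_i\bh_i$, $i\in\cA$. They depend on $|\cA|+r(\cA)$ complex parameters. If $\theta(\cA)=1$, one parameter is redundant, because a scalar can be moved from the input to the fading. Every partition of the block thus bounds the dimension of the set of noiseless outputs. The fading alone accounts for $q$ dimensions, and each remaining dimension should contribute $\log\rho$.

Suppose next that the fading in slot $i$ is not tied to the other slots by any linear relation. Its symbol then adds nothing to the pre-log, and it can be sent at any power between the noise level and $\rho$ without harming the other slots. The choice of this power conveys about $\log\log\rho$ nats at negligible cost.

In every other slot, a weak symbol loses a dimension. These symbols should therefore stay of order one, and their distribution should converge. The corresponding outputs fill a thin tube around a fixed algebraic set, so the constant should be an entropy on that set.

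\section{The Capacity Expansion}

Define
\begin{equation}\label{eq:d}
d=\min_{\fP}\sum_{\cA\in\fP}\bigl(|\cA|+r(\cA)-\theta(\cA)\bigr)-q,
\end{equation}
where $\fP$ ranges over the partitions of $\cL$ into nonempty sets. Call slot $i$ \emph{isolated} if $\theta(\{i\})=1$ and $r(\{i\})+r(\cL\setminus\{i\})=q$. Let $\cF$ be the set of isolated slots, and put
\[
m=|\cF|,\qquad \cB=\cL\setminus\cF,\qquad n=d+r(\cB).
\]
For $i\in\cF$, the projection $\cH\to\cH_{\cL\setminus\{i\}}$ has a kernel of dimension $r(\{i\})=N_i$. Hence
\begin{equation}\label{eq:split}
\cH=\cH_\cB\oplus\C^{N_\cF}.
\end{equation}
In particular, the Schur complement $\Sigma_{\cF|\cB}=\Sigma_\cF-\Sigma_{\cF\cB}\Sigma_\cB^\dagger\Sigma_{\cB\cF}$, with $\dagger$ the pseudoinverse, is positive definite.

Let $\cV$ be the closure of $\{x\cdot a:x\in\C^\cB,\ a\in\mu_\cB+\cH_\cB\}$. The following lemma is proved in Appendix~\ref{app:dim}.

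\begin{lem}\label{lem:dim}
The set $\cV$ is an irreducible algebraic cone of complex dimension $n$. If $x\in\C^\cB$ has no zero entry, then $x\cdot\bh_\cB$ is a.s. a smooth point of $\cV$.
\end{lem}

Let $\omega$ be the $2n$-dimensional Hausdorff (volume) measure on $\cV$. Let $\bg=([\bh_i])_{i\in\cF}$, and let $\nu$ be the uniform probability measure on the product of projective spaces in which $\bg$ lies. Denote by $\mathcal P$ the set of probability laws with compact support in $(\C\setminus\{0\})^\cB$. For $\bx_\cB\sim P\in\mathcal P$, independent of $\bh$, define
\begin{align}
\Psi(P)&=h_{\omega\otimes\nu}(\bx_\cB\cdot\bh_\cB,\bg)-\E\log\pdet(X_\cB\Sigma_\cB X_\cB\hm)+c_0,\label{eq:Psi}\\
c_0&=\Delta-n\log(\pi e)-\log\det(\pi e\Sigma_{\cF|\cB})
+\sum_{i\in\cF}\Bigl(N_i\,\E\log\|\bh_i\|^2+\log\frac{\pi^{N_i}}{\Gamma(N_i)}\Bigr).\nonumber
\end{align}
The constant $c_0$ is finite by Lemma~\ref{lem:poly} below. Empty products equal one. If $\cB=\emptyset$, then $\omega$ is a unit point mass and $\mathcal P$ has one element.

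\begin{thm}\label{thm:main}
Suppose that the fading satisfies Property (E). Then
\begin{equation}\label{eq:c}
c=\sup\{\Psi(P):P\in\mathcal P,\ \E_P\|\bx_\cB\|^2\le L\}
\end{equation}
is finite, and the capacity of the channel \eqref{eq:io} satisfies
\[
L\,C(\rho)=d\log\rho+m\log\log\rho+c+o(1),\qquad\rho\to\infty.
\]
\end{thm}

\begin{rem}
Write $\ell(\rho)=d\log\rho+m\log\log\rho$ and $\bar c=\limsup_{\rho\to\infty}[LC(\rho)-\ell(\rho)]$. Section~\ref{sec:ub} proves
\begin{equation}\label{eq:ub}
\bar c<\infty\quad\text{and}\quad\bar c\le c,
\end{equation}
and Section~\ref{sec:lb} proves
\begin{equation}\label{eq:lb}
\liminf_{\rho\to\infty}[LC(\rho)-\ell(\rho)]\ge c>-\infty.
\end{equation}
Together these give the theorem.
\end{rem}

\begin{rem}
Multiplying $\bx_\cB$ by $t>0$ adds $n\log t^2$ to the entropy in \eqref{eq:Psi} and $r(\cB)\log t^2$ to the log-determinant. Thus
\begin{equation}\label{eq:scale}
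\Psi(P_{t\bx_\cB})=\Psi(P_{\bx_\cB})+d\log t^2.
\end{equation}
\end{rem}

\subsection{Evaluating the constant}

For $x\in(\C\setminus\{0\})^L$, define the $L\times L$ Hermitian matrix $J(x,a)$ and the function $W$ by
\[
z\hm J(x,a)z=\dist(z\cdot a,\;x\cdot\cH)^2,\qquad W(x)=\exp\E\log\pdet J(x,\bh).
\]
The matrix $J$ measures how well a perturbation $z$ of the input can be told apart from a perturbation of the fading. The function $W$ depends only on $[x]$. Let $\overline W$ be its mean under the uniform law on lines in $\C^L$, and let $P^*$ be the law with density $W/\overline W$. This law plays the role that Jeffreys' prior has in \cite{CB}.

\begin{thm}\label{thm:closed}
Suppose that Property (E) holds and $L\ge2$.
\begin{enumerate}
\item[(a)] If $d=L$, then $m=0$ and $c=\log\overline W$.
\item[(b)] If $\bh\sim\CN(0,\Sigma)$ and $d=L-1$, then $m=0$ and, with $p=\min(q,L-1)$,
\begin{equation}\label{eq:closed}
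c=\log\frac{\overline W\,\Gamma(p)}{\Gamma(L)\Gamma(q)}+(L-1)\log\frac Le+p\log\frac qp+(q-p)(\psi(q)-1).
\end{equation}
\end{enumerate}
In both cases, if inputs $\bx_\rho$ satisfy the power constraint and $I(\bx_\rho;\by)=LC(\rho)-o(1)$, then $[\bx_\rho]$ converges in distribution to $P^*$. (The line $[0]$ may be defined arbitrarily.)
\end{thm}

The proof is in Appendix~\ref{app:closed}. For constant block fading with i.i.d. antennas, $q=R$ and $W\equiv e^{(L-1)\psi(R)}$, and \eqref{eq:closed} gives the SIMO constants of \cite{HM,ZT,YDR}.

\subsection{Channels with Property (A)}

In the model of \cite{M} with $Q<L$, we have $\theta\equiv1$ and $r(\cA)=R\min(|\cA|,Q)$. A partition with $k$ parts has the value
\[
L-k+R\Bigl(\sum_{\cA\in\fP}\min(|\cA|,Q)-Q\Bigr)
\]
in \eqref{eq:d}. This is at least $L-1$ if some part has $Q$ or more elements, and at least $R(L-Q)$ otherwise. The one-part partition and the partition into singletons attain these two values. No slot is isolated. Theorem~\ref{thm:main} therefore sharpens \eqref{eq:old} to
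\[
C(\rho)=\min[1-1/L,\,R(1-Q/L)]\log\rho+c/L+o(1),
\]
and \eqref{eq:closed} gives $c$ whenever $R(L-Q)\ge L-1$.

If a generic mean is added, then $\theta(\cA)=0$ exactly when $|\cA|>Q$, and the same count gives $d=\min[L,R(L-Q)]$. Theorem~\ref{thm:closed}(a) then applies whenever $R(L-Q)\ge L$.

\subsection{Isotropic inputs can be suboptimal}

Take $L=3$ and $Q=R=2$, as in the running example of \cite{M}, with unit-variance coefficients satisfying $\bh_1+\bh_2+\bh_3=0$. For a unit vector $x$, put $p_i=|x_i|^2$. Then
$z\hm J(x,a)z=\|\sum_iz_ia_i/x_i\|^2/\sum_ip_i^{-1}$.
All three determinants $\det[\bh_i\ \bh_j]$, $i<j$, have the same modulus, so the Cauchy--Binet formula yields
\[
W(x)\propto\frac{p_1p_2p_3}{(p_1p_2+p_1p_3+p_2p_3)^2}.
\]
This is not constant. By Theorem~\ref{thm:closed}, no family of isotropic inputs, Gaussian or otherwise, comes within $o(1)$ of the capacity of this channel.

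\section{Proof of the Upper Bound \eqref{eq:ub}}\label{sec:ub}

We first prove a bound that is accurate to within a constant and penalizes weak symbols. We then use the penalty to pass to a limiting input distribution.

Both parts use the identity
\begin{equation}\label{eq:cond}
h(\by|\bx=x)=N_\cL\log(\pi e)+\log\det(I+\Xi\Sigma\Xi\hm)-\Delta(\xi).
\end{equation}
Here $\Delta(\xi)$ is the relative entropy between the conditional law of $\by$ and $\CN(\xi\cdot\mu,I+\Xi\Sigma\Xi\hm)$. The latter is the output law for $\bs\sim\CN(0,I)$, so data processing gives $0\le\Delta(\xi)\le\Delta$.

\subsection{First part: $\bar c<\infty$}

Let $\rho\ge16$ and $T=\lceil\log_4\rho\rceil$. For an input value $x$, let $k_i$ be the least integer $k\ge0$ with $|\xi_i|\le2^k$. Put
\[
\alpha=\max_{i\in\cL}(k_i-T)^+,\qquad\beta=\max_{i\in\cB}(T-k_i)^+,\qquad
\Lambda(x)=\beta\log2+\sum_{i\in\cF}(\log T-k_i\log2)^+,
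\]
with $\beta=0$ if $\cB=\emptyset$.

\begin{lem}\label{lem:dual}
There is a probability density $\mathsf R_\rho$ such that, for all $x\in\C^L$,
\[
D(P_{\by|\bx=x}\|\mathsf R_\rho)\le\ell(\rho)+\kappa\log(2+\|x\|^2)-\Lambda(x).
\]
\end{lem}

\begin{IEEEproof}
We construct one density for each vector $k=(k_1,\dots,k_L)$ and then mix them. For integers $t\ge1$, let $\cU_t=\{i:k_i\ge t\}$.

\emph{Determinants.} Expansion in principal minors gives
\[
\det(I+\Xi_\cA\Sigma_\cA\Xi_\cA\hm)=\sum_{\mathcal S}\det\Sigma[\mathcal S]\prod_{j\in\mathcal S}|\xi_{i(j)}|^2 .
\]
Here $\mathcal S$ ranges over the linearly independent sets of rows of $D_\cA$, including the empty set, and $i(j)$ is the slot of row $j$. Such a set has at most $r(\cA\cap\cU_t)$ rows in the slots $\cU_t$. Hence $\sum_{j\in\mathcal S}k_{i(j)}\le\sum_tr(\cA\cap\cU_t)$. Extending bases successively, from the largest $t$ down to $t=1$, gives a set $\mathcal S$ with equality. It uses only slots with $k_i\ge1$, where $|\xi_i|>2^{k_i-1}$. Therefore
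\begin{equation}\label{eq:det}
\Bigl|\log\det(I+\Xi_\cA\Sigma_\cA\Xi_\cA\hm)-\log4\sum_{t\ge1}r(\cA\cap\cU_t)\Bigr|\le\kappa.
\end{equation}
The upper estimate on the determinant also holds for any $\xi'$ with $|\xi_i'|\le2^{k_i+1}$.

\emph{Quantization.} Fix a partition $\fP$ that attains \eqref{eq:d}. For $\cA\in\fP$, let $j$ be the first index in $\cA$ at which $k_i$ is largest. Let $\cN_\cA$ be the set of Gaussian-integer vectors $\xi'\in\C^\cA$ with $|\xi_i'|\le2^{k_i+1}$ for all $i$ and, if $\theta(\cA)=1$, with $\xi_j'=2^{k_j}$. Then
\begin{equation}\label{eq:net}
\log|\cN_\cA|\le\Bigl(\sum_{i\in\cA}k_i-\theta(\cA)k_j\Bigr)\log4+\kappa.
\end{equation}
Every $\xi$ with the given $k$ can be written as $\xi_\cA=\lambda\xi'+\zeta$ with $\xi'\in\cN_\cA$, $|\lambda|\le1$, and $|\zeta_i|\le\sqrt2$, as follows.
\begin{itemize}
\item If $\theta(\cA)=0$, take $\lambda=1$ and round the real and imaginary parts of $\xi_\cA$ toward zero.
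\item If $\theta(\cA)=1$ and $k_j\ge1$, take $\lambda=\xi_j2^{-k_j}$, so that $|\lambda|>1/2$, and round $\xi_\cA/\lambda$ in the same way.
\item If $\theta(\cA)=1$ and $k_j=0$, take $\lambda=0$ and any $\xi'\in\cN_\cA$.
\end{itemize}
In each case $\lambda\bh_\cA-\mu_\cA$ lies in $\cH_\cA$, and so equals $D_\cA\mathbf b$ with $\E\|\mathbf b\|^2\le\kappa$. With $G=\Xi'D_\cA$, we obtain
\[
\by_\cA-\xi'\cdot\mu_\cA=G\mathbf b+\mathbf e,\qquad\mathbf e=\zeta\cdot\bh_\cA+\bw_\cA,\qquad\E\|\mathbf e\|^2\le\kappa.
\]
Since $[G\ \,I]\hm(I+GG\hm)^{-1}[G\ \,I]$ is an orthogonal projection,
\begin{equation}\label{eq:quad}
\E\bigl[(G\mathbf b+\mathbf e)\hm(I+GG\hm)^{-1}(G\mathbf b+\mathbf e)\bigr]\le\E\|\mathbf b\|^2+\E\|\mathbf e\|^2\le\kappa.
\end{equation}

Let $\mathsf R^{(k)}$ be the product, over $\cA\in\fP$, of the uniform mixtures of the densities $\CN(\xi'\cdot\mu_\cA,I+\Xi'\Sigma_\cA{\Xi'}\hm)$, $\xi'\in\cN_\cA$. Bound each mixture from below by the term just selected. Then \eqref{eq:cond}--\eqref{eq:quad} give
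\begin{equation}\label{eq:Rk}
D(P_{\by|\bx=x}\|\mathsf R^{(k)})\le\log4\sum_{t\ge1}f(\cU_t)+\kappa,
\end{equation}
where
\[
f(\cU)=\sum_{\cA\in\fP:\ \cA\cap\cU\ne\emptyset}\bigl(|\cA\cap\cU|-\theta(\cA)+r(\cA\cap\cU)\bigr)-r(\cU).
\]

\emph{The penalty.} We have $f(\emptyset)=0$ and $f(\cL)=d$. Adding a slot $i\in\cA\setminus\cU$ to $\cU$ increases $f$ by the sum of the two integers
\[
1-\theta(\cA)\mathbf 1\{\cA\cap\cU=\emptyset\}
\quad\text{and}\quad
\bigl[r((\cA\cap\cU)\cup\{i\})-r(\cA\cap\cU)\bigr]-\bigl[r(\cU\cup\{i\})-r(\cU)\bigr].
\]
Both are nonnegative, the second by submodularity. For $\cU=\cL\setminus\{i\}$, both vanish only if $\cA=\{i\}$ and $i$ is isolated. Hence $f(\cU)\le d$ always, and $f(\cU)\le d-1$ if $\cB\not\subseteq\cU$. The latter holds for $\cU_t$ when $T-\beta<t\le T$. Also, $\cU_t=\emptyset$ for $t>T+\alpha$. Thus
\begin{equation}\label{eq:pen}
\sum_{t\ge1}f(\cU_t)\le d(T+\alpha)-\beta.
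\end{equation}

\emph{Mixing.} Let $\mathsf R_\rho$ be proportional to $\sum_k\mathsf R^{(k)}\prod_i\gamma_i(k_i)$, where
\[
\gamma_i(l)=2^{-|l-T|/L}\quad(i\in\cB),\qquad
\gamma_i(l)=\max\bigl\{2^{-(l-T)^+}/T,\;2^{-l}\bigr\}\quad(i\in\cF).
\]
The total weight is at most $\kappa$, and
\[
-\sum_i\log\gamma_i(k_i)\le\bigl((m+1)\alpha+\beta\bigr)\log2+m\log T-\sum_{i\in\cF}(\log T-k_i\log2)^+.
\]
Add this to \eqref{eq:Rk} and use \eqref{eq:pen}. The lemma follows because $dT\log4+m\log T\le\ell(\rho)+\kappa$ and $\alpha\le1+\log_2(1+\|x\|)$.
\end{IEEEproof}

The duality inequality $I(\bx;\by)\le\E D(P_{\by|\bx}\|\mathsf R_\rho)$ \cite[Thm.~5.1]{LM} and Jensen's inequality now give, for every input of finite power,
\begin{equation}\label{eq:crude}
I(\bx;\by)\le\ell(\rho)+\kappa\log(2+\E\|\bx\|^2)-\E\Lambda(\bx).
\end{equation}
As $\Lambda\ge0$, we conclude that $\bar c<\infty$.

\subsection{Second part: $\bar c\le c$}\label{sec:second}

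We need two limit results. They are proved in Appendices~\ref{app:cond} and~\ref{app:tube}.

\begin{lem}\label{lem:cond}
Let $x_\cB$ range over a compact subset of $(\C\setminus\{0\})^\cB$, and let $|\xi_i|\ge M_\rho$ for $i\in\cF$, where $M_\rho\to\infty$. Then, uniformly in such $x$,
\begin{align*}
h(\by|\bx=x)={}&r(\cB)\log\rho+\log\pdet(X_\cB\Sigma_\cB X_\cB\hm)+\sum_{i\in\cF}N_i\log|\xi_i|^2\\
&+N_\cB\log(\pi e)+\log\det(\pi e\Sigma_{\cF|\cB})-\Delta+o(1).
\end{align*}
\end{lem}

\begin{lem}[Entropy near a cone]\label{lem:tube}
Let $\cV\subseteq\C^M$ be an irreducible algebraic cone of dimension $n$ with volume measure $\omega$. Let $\nu$ be a probability measure on a compact metric space $\mathcal Z$, used as the reference measure there. Let $(\bv_\rho,\bg_\rho)\in\cV\times\mathcal Z$ be independent of $\bw\sim\CN(0,I_M)$, with $\sup_\rho\E\|\bv_\rho\|^2<\infty$. Suppose that, along a sequence $\rho\to\infty$, these pairs converge in distribution to $(\bv,\bg)$, where $\bv$ is a.s. a smooth point of $\cV$. Then
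\[
\limsup\,\bigl[h(\sqrt\rho\,\bv_\rho+\bw,\bg_\rho)-n\log\rho\bigr]\le h_{\omega\otimes\nu}(\bv,\bg)+(M-n)\log(\pi e).
\]
If $(\bv_\rho,\bg_\rho)=(\bv,\bg)$ for all $\rho$, then the limit exists in $[-\infty,\infty)$ and equality holds.
\end{lem}

We may assume $\bar c>-\infty$. Choose a sequence $\rho\to\infty$ and inputs obeying the power constraint such that $I(\bx;\by)-\ell(\rho)\to\bar c$. By \eqref{eq:crude}, $\E\Lambda(\bx)\le\kappa$ along this sequence.

\emph{Restriction to a compact set.} For small $\eta>0$, let
\[
\cG=\{x:\ \|x\|\le1/\eta,\quad|x_i|\ge\eta\ \ (i\in\cB),\quad|\xi_i|^2\ge T\ \ (i\in\cF)\}.
\]
Note that $2^{k_i}\le\max(1,2|\xi_i|)$ and $\sqrt\rho\le2^T$. For large $\rho$, a violation of the second or third condition therefore forces $\Lambda(x)\ge\log(1/(2\eta))$. By Markov's inequality,
\[
\delta_\rho=\Pr[\bx\notin\cG]\le L\eta^2+\frac{\kappa}{\log(1/(2\eta))},
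\]
with $\kappa$ independent of $\eta$. Pass to a subsequence on which $\delta_\rho\to\delta(\eta)$ and the law of $\bx_\cB$ given $\bx\in\cG$ converges weakly to some $P_\eta\in\mathcal P$. Then $\delta(\eta)\to0$ as $\eta\to0$, and $P_\eta$ has power at most $L/(1-\delta(\eta))$.

\emph{The limit on the compact set.} In this paragraph everything is conditioned on $\bx\in\cG$, and $\eta$ is fixed. For $i\in\cF$, describe $\by_i$ by the line $[\by_i]$, the phase $\phi_i$ of its first entry, and $t_i=\log\|\by_i\|^2$. In these coordinates, Lebesgue measure is $\pi^{N_i}e^{N_it_i}dt_i/\Gamma(N_i)$ times the uniform laws of the line and the phase. With $\bg_\rho=([\by_i])_{i\in\cF}$, it follows that
\begin{equation}\label{eq:polar}
h(\by)=h(\by_\cB,\bg_\rho)+h(t,\phi\,|\,\by_\cB,\bg_\rho)+\sum_{i\in\cF}\Bigl(N_i\,\E t_i+\log\frac{\pi^{N_i}}{\Gamma(N_i)}\Bigr).
\end{equation}
We bound the three terms in turn.

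Since $\bw_i/\xi_i\to0$ in probability for $i\in\cF$, the pair $(\bx_\cB\cdot\bh_\cB,\bg_\rho)$ converges in distribution to the pair in the definition of $\Psi(P_\eta)$. By Lemma~\ref{lem:dim}, we can apply Lemma~\ref{lem:tube} with $M=N_\cB$ to the first term.

The second term is at most $\sum_ih(t_i)$. The noise bounds the density of $\by_i$ by $\pi^{-N_i}$, so $\E(-t_i)^+\le\kappa$. Also, $\E(t_i-\log\rho)^+\le\E\|\by_i\|^2/\rho\le\kappa$. Put $b=\sqrt{\log\rho}$. Comparing the law of $t_i$ with the density proportional to $\exp(-\dist(t,[0,\log\rho])/b)$ gives
\[
h(t_i)\le\log(\log\rho+2b)+\kappa/b=\log\log\rho+o(1).
\]

For the third term, Jensen's inequality over the noise and monotone convergence give
\[
\E t_i\le\E\log|\xi_i|^2+\E\log(\|\bh_i\|^2+N_i/T)=\E\log|\xi_i|^2+\E\log\|\bh_i\|^2+o(1).
\]

Now subtract the conditional entropy of Lemma~\ref{lem:cond}. The terms $\E\log|\xi_i|^2$ cancel. The function $\log\pdet(X_\cB\Sigma_\cB X_\cB\hm)$ is continuous on $(\C\setminus\{0\})^\cB$, so its mean converges. We obtain
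\begin{equation}\label{eq:good}
\limsup\,[I(\bx;\by\,|\,\bx\in\cG)-\ell(\rho)]\le\Psi(P_\eta).
\end{equation}

\emph{Removing the restriction.} With $H_2$ the binary entropy function,
\[
I(\bx;\by)\le H_2(\delta_\rho)+(1-\delta_\rho)I(\bx;\by\,|\,\bx\in\cG)+\delta_\rho I(\bx;\by\,|\,\bx\notin\cG).
\]
The last conditional input has power at most $L/\delta_\rho$. Writing $\delta=\delta(\eta)$, we get from \eqref{eq:crude} and \eqref{eq:good} that
\[
\bar c\le H_2(\delta)+(1-\delta)\Psi(P_\eta)+\kappa\delta\log(2+L/\delta),
\]
where the last term is zero if $\delta=0$. Consequently,
\begin{equation}\label{eq:limit}
\liminf_{\eta\to0}\Psi(P_\eta)\ge\bar c.
\end{equation}
On the other hand, \eqref{eq:scale} gives $\Psi(P_\eta)\le c-d\log(1-\delta)$. Hence $\bar c\le c$.

\section{Proof of the Lower Bound \eqref{eq:lb}}\label{sec:lb}

\subsection{Architecture of the proof}
Step 1 builds an input from a law $P\in\mathcal P$. Step 2 shows that this input achieves at least $\ell(\rho)+\Psi(P)-o(1)$. Step 3 exhibits a law with $\Psi(P)>-\infty$.

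\subsection{Step 1: The input}
By \eqref{eq:scale}, it is enough to consider $P\in\mathcal P$ with power strictly less than $L$ and with $\Psi(P)>-\infty$. Let $\bx_\cB\sim P$. For $i\in\cF$, give $x_i$ a uniform phase, and let $\log|\xi_i|^2$ be uniform on $[b,\log\rho-b]$, where $b=\sqrt{\log\rho}$. All these choices are independent. Since $|x_i|^2\le e^{-b}$ for $i\in\cF$, the power constraint holds for large $\rho$.

\subsection{Step 2: The mutual information}
We have $h(\by)\ge h(\by|\bw_\cF)=h(\by_\cB,\xi_\cF\cdot\bh_\cF)$. Apply \eqref{eq:polar} to this last vector. Its lines are $\bg$, and $t_i=\log|\xi_i|^2+\log\|\bh_i\|^2$. Moreover,
\[
h(t,\phi\,|\,\by_\cB,\bg)\ge h(t,\phi\,|\,\bh,\bx_\cB,\bw_\cB)=m\log(\log\rho-2b).
\]
The equality case of Lemma~\ref{lem:tube} now gives
\begin{align*}
h(\by)\ge{}&n\log\rho+m\log\log\rho+h_{\omega\otimes\nu}(\bx_\cB\cdot\bh_\cB,\bg)+(N_\cB-n)\log(\pi e)\\
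&+\sum_{i\in\cF}\Bigl(N_i\,\E\log|\xi_i|^2+N_i\,\E\log\|\bh_i\|^2+\log\frac{\pi^{N_i}}{\Gamma(N_i)}\Bigr)-o(1).
\end{align*}
Subtracting the conditional entropy of Lemma~\ref{lem:cond} yields $I(\bx;\by)\ge\ell(\rho)+\Psi(P)-o(1)$. The supremum over $P$ gives the first inequality in \eqref{eq:lb}.

\subsection{Step 3: Proving $c>-\infty$}
The next lemma takes the place of the resolution of singularities used in \cite{M}. It is proved in Appendix~\ref{app:poly}.

\begin{lem}\label{lem:poly}
If a complex random vector $\bu$ has finite second moment and finite differential entropy, then $\E\bigl|\log|F(\bu)|\bigr|<\infty$ for every polynomial $F\not\equiv0$.
\end{lem}

Let the entries of $\bx_\cB$ be i.i.d. uniform on $\{1/2\le|x|\le1\}$, and put $\bv=\bx_\cB\cdot\bh_\cB$. Since $\bx_\cB$ is independent of $\bh$,
\[
h_{\omega\otimes\nu}(\bv,\bg)\ge h_\omega(\bv)+h(\bg|\bh_\cB).
\]
It suffices to bound both terms on the right from below.

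Let $\bs_\cB\in\C^{r(\cB)}$ be affine coordinates of $\bh_\cB$. By \eqref{eq:split}, $(\bs_\cB,\bh_\cF)$ is an invertible affine image of $\bs$. It has finite second moment and finite entropy, so all its marginal and conditional entropies are finite. Passing to lines maps $\CN(0,I)$ to $\nu$. By data processing,
\[
-h(\bg|\bh_\cB)\le\E D(P_{\bh_\cF|\bh_\cB}\|\CN(0,I))=N_\cF\log\pi+\E\|\bh_\cF\|^2-h(\bh_\cF|\bs_\cB)<\infty.
\]

If $\cB=\emptyset$ we are done. Otherwise, $\bv$ is a polynomial map of $(\bx_\cB,\bs_\cB)$ of degree at most two and of generic rank $n$. Choose $n$ coordinates $\bv'$ of $\bv$ and $n$ coordinates $\bu$ of $(\bx_\cB,\bs_\cB)$ whose Jacobian determinant $F$ is not identically zero. Let $\bu'$ collect the other coordinates of $(\bx_\cB,\bs_\cB)$.

For fixed $\bu'$, B\'ezout's theorem allows each value of $\bv'$ at most $2^n$ preimages with $F\ne0$. Let $f_1$ and $f_2$ be the conditional densities of $\bu$ and $\bv'$ given $\bu'$. The change-of-variables formula gives $\E[f_2(\bv')|F|^2/f_1(\bu)]\le2^n$. By Jensen's inequality and Lemma~\ref{lem:poly},
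\[
h(\bv')\ge h(\bv'|\bu')\ge h(\bu|\bu')+\E\log|F|^2-n\log2>-\infty.
\]
Finally, use the chain rule, conditioning on the noise in the selected coordinates and on the signal in the others:
\[
h(\sqrt\rho\,\bv+\bw_\cB)\ge n\log\rho+h(\bv')+(N_\cB-n)\log(\pi e).
\]
Lemma~\ref{lem:tube}, with $\mathcal Z$ a point, now gives $h_\omega(\bv)\ge h(\bv')>-\infty$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and Future Work}

Under Property (E), the capacity of a noncoherent block-fading SIMO channel has the expansion \eqref{eq:intro}. The two leading coefficients depend only on the affine hull of the support of the fading. The rest of the fading law enters through the constant.

When $\cB\neq\emptyset$ and neither case of Theorem~\ref{thm:closed} applies, we have not solved the maximization \eqref{eq:c}. One receive antenna with Property (A) and $1<Q<L$ is the simplest such case. The rate at which the $o(1)$ term decays also remains open, as do extensions to several transmit antennas and to fading supported on curved sets.

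\appendices

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

For $\cA\neq\emptyset$ and $a\in\mu_\cA+\cH_\cA$, define
\[
\cT_\cA(a)=\cH_\cA+\{z\cdot a:z\in\C^\cA\},\qquad\cK_\cA(a)=\{z\in\C^\cA:z\cdot a\in\cH_\cA\}.
\]
Let $n(\cA)$ be the largest dimension of $\cT_\cA(a)$. It is attained outside a proper algebraic subset. We can therefore fix $a$ with all $a_i\ne0$ and with $\dim\cT_\cU(a_\cU)=n(\cU)$ for all nonempty $\cU\subseteq\cA$. Then
\begin{equation}\label{eq:TK}
n(\cU)=|\cU|+r(\cU)-\dim\cK_\cU(a_\cU),
\end{equation}
and $\cK_\cU(a_\cU)$ contains the all-one vector exactly when $\theta(\cU)=1$. We claim that
\begin{equation}\label{eq:nA}
n(\cA)=\min_{\fP}\sum_{\cU\in\fP}\bigl(|\cU|+r(\cU)-\theta(\cU)\bigr),
\end{equation}
with the minimum over partitions of $\cA$. The inequality ``$\le$'' follows from \eqref{eq:TK} and $\cT_\cA(a)\subseteq\bigoplus_\cU\cT_\cU(a_\cU)$.

For ``$\ge$'' we use induction on $|\cA|$. If $\cK_\cA(a)$ contains only constant vectors, the one-part partition gives equality. Otherwise, take a nonconstant $z\in\cK_\cA(a)$ and any $a'\in\cH_\cA$. For $\epsilon\ne0$, the space $\cT_\cA(a+\epsilon a')$ contains both $z\cdot(a+\epsilon a')$ and $z\cdot a\in\cH_\cA$. It therefore contains $z\cdot a'$, and
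\[
\dim\bigl(\cT_\cA(a+\epsilon a')+\C\,z\cdot a'\bigr)\le n(\cA).
\]
By lower semicontinuity of rank, this also holds for $\epsilon=0$. Thus $z\cdot a'\in\cT_\cA(a)$.

It follows that $\cT_\cA(a)$ is invariant under multiplication by $z$. It is then the direct sum of its projections onto the eigenspaces of this diagonal operator. These projections are the spaces $\cT_\cU(a_\cU)$, where $\cU$ runs over the level sets of $z$. Hence $n(\cA)=\sum_\cU n(\cU)$, and the induction hypothesis proves \eqref{eq:nA}.

In particular, $n(\cL)=d+q$. By \eqref{eq:split}, $\cT_\cL(a)=\cT_\cB(a_\cB)\oplus\C^{N_\cF}$, so $n(\cB)=d+r(\cB)=n$. (Both sides are zero if $\cB=\emptyset$.) The cone $\cV$ is the closure of the image of the polynomial map $(x,a)\mapsto x\cdot a$. It is therefore an irreducible algebraic set, whose dimension is the generic rank of the differential. When $x$ has no zero entry, the differential has image $x\cdot\cT_\cB(a)$. Hence $\dim\cV=n$.

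Every $x$ without zero entries acts as a linear automorphism of $\cV$, and so preserves the singular locus. If this locus contained $\mu_\cB+\cH_\cB$, it would contain a dense subset of $\cV$, which is impossible. It thus meets $\mu_\cB+\cH_\cB$ in a proper algebraic subset. As $\bh_\cB$ has a density on this affine space, both $\bh_\cB$ and $x\cdot\bh_\cB$ are a.s. smooth points.

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

We evaluate \eqref{eq:cond} along an arbitrary sequence of admissible $x$ with $\rho\to\infty$. Along it, $\Xi^{-1}\to0$. The quantity $\Delta(\xi)$ is the relative entropy between the law of $\bh+\Xi^{-1}\bw$ and its Gaussian counterpart. These laws converge weakly to $P_\bh$ and $\CN(\mu,\Sigma)$, whose relative entropy is $\Delta$. Lower semicontinuity and $\Delta(\xi)\le\Delta$ give $\Delta(\xi)\to\Delta$.

Let $Z=(\Xi\hm\Xi)^{-1}$, and let $S(\cdot)$ denote the Schur complement of the $\cB$-block. Then
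\[
\det(I+\Xi\Sigma\Xi\hm)=\det(I+\rho X_\cB\Sigma_\cB X_\cB\hm)\,\det S(\Sigma+Z)\prod_{i\in\cF}|\xi_i|^{2N_i}.
\]
Schur complements are monotone, so $\Sigma_{\cF|\cB}\preceq S(\Sigma+Z)\preceq S(\Sigma+\|Z\|I)$. The last matrix tends to $\Sigma_{\cF|\cB}$, because the columns of $\Sigma_{\cB\cF}$ lie in $\cH_\cB$. The $r(\cB)$ nonzero eigenvalues of $X_\cB\Sigma_\cB X_\cB\hm$ are bounded away from zero on the compact set. The first factor is therefore $\rho^{r(\cB)}\pdet(X_\cB\Sigma_\cB X_\cB\hm)(1+o(1))$, and the lemma follows.

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

We use two classical volume bounds for an algebraic set of pure complex dimension $n$ \cite[Ch.~3]{Ch}. For all $t>0$,
\begin{equation}\label{eq:vol}
\omega(\{u:\|u-y\|\le t\})\le\kappa t^{2n}\quad(y\in\C^M),\qquad
\omega(\{u:\|u-v\|\le t\})\ge\frac{\pi^nt^{2n}}{n!}\quad(v\in\cV).
\end{equation}
The first follows from the theorems of Wirtinger and B\'ezout. The second is Lelong's inequality, which also holds at singular points.

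\emph{A reference measure.} Put $\Theta(y)=\pi^{-n}\int e^{-\|y-u\|^2}d\omega(u)$, and let $\omega_\rho$ be the convolution of $\omega$ with $\CN(0,I/\rho)$. Since $\cV$ is a cone, $\omega_\rho$ has Lebesgue density $(\rho/\pi)^{M-n}\Theta(\sqrt\rho\,u)$. With $\bu_\rho=\bv_\rho+\bw/\sqrt\rho$, this gives
\begin{equation}\label{eq:ref}
h(\sqrt\rho\,\bv_\rho+\bw,\bg_\rho)-n\log\rho=h_{\omega_\rho\otimes\nu}(\bu_\rho,\bg_\rho)+(M-n)\log\pi-\E\log\Theta(\sqrt\rho\,\bv_\rho+\bw).
\end{equation}

\emph{The last term.} By \eqref{eq:vol}, for all $v\in\cV$ and all $w$,
\begin{equation}\label{eq:dom}
e^{-(\|w\|+1)^2}/n!\le\Theta(\sqrt\rho\,v+w)\le\kappa.
\end{equation}
Suppose that points $v_\rho\in\cV$ tend to a smooth point $v$ with tangent space $\cT$. Near $v$, the set $\cV$ is the graph of a holomorphic function over $\cT$. The volume measures of the rescaled sets $\sqrt\rho\,(\cV-v_\rho)$ therefore converge, against continuous functions of compact support, to Lebesgue measure on $\cT$. The first bound in \eqref{eq:vol} makes the Gaussian tails uniformly small. Hence
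\[
\Theta(\sqrt\rho\,v_\rho+w)\to\pi^{-n}\int_{\cT}e^{-\|w-u\|^2}du=e^{-\dist(w,\cT)^2}.
\]
By Skorokhod's theorem, we may take $\bv_\rho\to\bv$ a.s., independently of $\bw$. Dominated convergence, justified by \eqref{eq:dom}, gives $-\E\log\Theta(\sqrt\rho\,\bv_\rho+\bw)\to M-n$.

\emph{Upper bound on the entropy term.} Let $\tilde\omega_\rho=e^{-\|u\|}\omega_\rho/Z_\rho$ and $\tilde\omega=e^{-\|u\|}\omega/Z$ be normalized to probability measures. For $\rho\ge1$ we have $e^{-\|v+w/\sqrt\rho\|}\le e^{-\|v\|+\|w\|}$, and the right side is integrable under $\omega\otimes\CN(0,I)$ by \eqref{eq:vol}. Dominated convergence gives $Z_\rho\to Z$ and $\tilde\omega_\rho\to\tilde\omega$ weakly. Now
\[
h_{\omega_\rho\otimes\nu}(\bu_\rho,\bg_\rho)=\E\|\bu_\rho\|+\log Z_\rho-D(P_{\bu_\rho,\bg_\rho}\|\tilde\omega_\rho\otimes\nu).
\]
The same identity holds for $(\bv,\bg)$ and $\omega$; in particular, $h_{\omega\otimes\nu}(\bv,\bg)<\infty$. Bounded second moments give $\E\|\bu_\rho\|\to\E\|\bv\|$. By lower semicontinuity,
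\[
\limsup h_{\omega_\rho\otimes\nu}(\bu_\rho,\bg_\rho)\le h_{\omega\otimes\nu}(\bv,\bg).
\]
Together with \eqref{eq:ref}, this proves the first assertion.

\emph{Lower bound for a fixed pair.} We may assume $h_{\omega\otimes\nu}(\bv,\bg)>-\infty$. Let $f$ and $f_\rho$ be the densities of $(\bv,\bg)$ and $(\bu_\rho,\bg)$ with respect to $\omega\otimes\nu$ and $\omega_\rho\otimes\nu$. By the definition of $\omega_\rho$,
\[
\E\frac{f_\rho(\bu_\rho,\bg)}{f(\bv,\bg)}\le\int f_\rho\,d(\omega_\rho\otimes\nu)=1.
\]
Jensen's inequality gives $h_{\omega_\rho\otimes\nu}(\bu_\rho,\bg)\ge h_{\omega\otimes\nu}(\bv,\bg)$, which proves the second assertion.

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

The positive part of $\log|F(\bu)|$ is integrable by the moment assumption. For the negative part we use induction on the number of variables; the scalar step is in the spirit of \cite[Lem.~6.7]{LM}. Write $\bu=(u_1,\bu')$ and $F=F_0(\bu')\prod_j(u_1-z_j(\bu'))$. Here $F_0\not\equiv0$ is the leading coefficient in $u_1$, and the roots are ordered measurably. The induction hypothesis applies to $F_0$.

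For every $z\in\C$, the function $e^{-|u|^2}/\min(1,|u-z|)$ has integral at most $3\pi$. Normalize it and compare it with the conditional density of $u_1$ given $\bu'$. Nonnegativity of relative entropy gives
\[
\E\bigl(-\log|u_1-z_j(\bu')|\bigr)^+\le\E|u_1|^2+\log(3\pi)-h(u_1|\bu')<\infty.
\]

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

By \eqref{eq:TK}, the space $\cK=\cK_\cL(\bh)$ has dimension $L-d$ a.s. It is $\{0\}$ in case (a) and consists of the constant vectors in case (b). By \eqref{eq:split}, an isolated slot would put a standard basis vector in $\cK$. Hence $m=0$ and $\cB=\cL$.

The kernel of $J(x,\bh)$ is $x\cdot\cK$, so its rank is $d$ a.s. For $x$ in a compact subset of $(\C\setminus\{0\})^L$, the Courant--Fischer theorem shows that its eigenvalues are within constant factors of those of $J(\mathbf 1,\bh)$. By the Cauchy--Binet formula, $\pdet J(\mathbf 1,\bh)$ is a.s. a sum of squared moduli of polynomials in $\bs$, not all zero. Lemma~\ref{lem:poly} thus shows that $\E|\log\pdet J(x,\bh)|$ is bounded on such compact sets. Since $\pdet J(x,a)\le\|a\|^{2d}$, the function $W$ is also bounded. Hence $0<\overline W<\infty$.

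Below, $\bx\sim P\in\mathcal P$ and $\bv=\bx\cdot\bh$. We use the area formula: an injective immersion changes entropy by the expected logarithm of its volume Jacobian.

\subsection{Case (a)}
If $x\cdot a=x'\cdot a'$ with $a,a'\in\mu+\cH$, then $(x_i/x_i'-1)_i\in\cK_\cL(a)$. The map $(\bx,\bs)\mapsto\bv$ is therefore injective on a set of probability one. Its differential is $(z,\dot s)\mapsto z\cdot\bh+XD\dot s$. By a Schur complement, the Gram determinant is $\pdet(X\Sigma X\hm)\det J(\bx,\bh)$. Since $n=L+q$ and $h(\bs)+\Delta=q\log(\pi e)$,
\begin{align*}
\Psi(P)&=h(\bx)-L\log(\pi e)+\E\log W(\bx)\\
&=\log\overline W-D(P\|P_0)+\E\|\bx\|^2-L,
\end{align*}
where $P_0$ has density $W/\overline W$ with respect to $\CN(0,I)$. Under $P_0$, the power is $L$ and the line $[\bx]$ has law $P^*$. Put $c^*=\log\overline W$. By data processing,
\begin{equation}\label{eq:gap}
\Psi(P)\le c^*-D(P_{[\bx]}\|P^*)\qquad\text{if }\E\|\bx\|^2\le L.
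\end{equation}
Conditioning $P_0$ on an exhausting sequence of compact sets, and rescaling by \eqref{eq:scale}, approaches $c^*$. Hence $c=c^*$.

\subsection{Case (b)}
Write $\bx=\lambda\bu$ with $\|\bu\|=1$ and $u_1>0$, and identify $\bu$ with $[\bx]$. Put $\bs'=\lambda\bs$, so that $\bv=\bu\cdot D\bs'$. If $(u,s')$ and $(\tilde u,\tilde s')$ have the same image, then $(u_i/\tilde u_i)_i\in\cK_\cL(Ds')$. On a set of probability one this vector must be constant, so the map is injective there.

Give the space of lines the Fubini--Study metric, whose total volume is $\pi^{L-1}/\Gamma(L)$. A tangent vector at $u$ has the form $z+\mathrm i\vartheta u$, with $z\perp u$ and $\vartheta$ a real linear function of $z$. Its length is $\|z\|$. The differential of the map is
\[
(z,\dot s)\mapsto z\cdot Ds'+u\cdot D(\dot s+\mathrm i\vartheta s').
\]
The shear $\dot s\mapsto\dot s+\mathrm i\vartheta s'$ preserves volume, and the kernel of $J(u,Ds')$ is spanned by $u$. The volume Jacobian is therefore
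\[
|\lambda|^{2(L-1-q)}\,\pdet(X\Sigma X\hm)\,\pdet J(\bu,\bh).
\]
Since $h(\bu)+\E\log W(\bu)=\log\overline W-D(P_{[\bx]}\|P^*)$, we obtain
\begin{equation}\label{eq:Psib}
\Psi(P)=\log\frac{\pi^{L-1}\overline W}{\Gamma(L)}-D(P_{[\bx]}\|P^*)-(L+q-1)\log(\pi e)+A,
\end{equation}
where $A=h(\bs'|\bu)+(L-1-q)\E\log|\lambda|^2$.

Let $\tau=\|\bs'\|^2$. Then $\E\log\tau=\E\log|\lambda|^2+\psi(q)$, and polar coordinates give
\[
A\le\log\frac{\pi^q}{\Gamma(q)}+\bigl[h(\log\tau)+p\,\E\log\tau\bigr]+(q-p)\psi(q)+(L-1-p)\E\log|\lambda|^2.
\]
Equality holds if $\lambda$ is independent of $\bu$, because $\bs'$ is isotropic. Under the power constraint, $\E\log|\lambda|^2\le\log L$ and $\E\tau\le Lq$. Comparison with the gamma law of shape $p$ and mean $Lq$ gives
\[
h(\log\tau)+p\,\E\log\tau\le\log\Gamma(p)+p\log(eLq/p),
\]
with equality if $\tau$ has that law. Substitution in \eqref{eq:Psib} proves \eqref{eq:gap}, with $c^*$ now the right side of \eqref{eq:closed}.

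To approach $c^*$, take $\bu\sim P^*$ and an independent $\lambda>0$. If $p=q$, let $\lambda^2=L$. If $p=L-1<q$, let $\lambda^2$ be $Lq/p$ times a $\mathrm{Beta}(p,q-p)$ variable. In both cases $\tau$ has the required gamma law, and the bound on $A$ is attained.

It remains to make the support compact. Conditioning $\bu$ on exhausting compact sets makes the relative entropy in \eqref{eq:Psib} tend to zero. In the beta case we also condition on $\lambda\ge\eta$. Let $\epsilon=\Pr[\lambda<\eta]$. The Gaussian maximum-entropy bound, applied on the event $\lambda<\eta$, gives
\[
h(\log\tau)\le H_2(\epsilon)+(1-\epsilon)\,h(\log\tau\,|\,\lambda\ge\eta)+\frac\epsilon2\log\frac{2\pi e\,\E(\log\tau)^2}{\epsilon}.
\]
No entropy is therefore lost as $\eta\to0$. The conditional means of $\log\tau$ and $\lambda^2$ converge as well. Rescaling by \eqref{eq:scale} proves $c=c^*$.

\subsection{Convergence of the input direction}
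Let the inputs $\bx_\rho$ achieve $LC(\rho)-o(1)$. The space of lines is compact, so it suffices to show that every weak limit point $P'$ of the laws of $[\bx_\rho]$ equals $P^*$.

Apply Section~\ref{sec:second} to a sequence along which these laws tend to $P'$. Let $P_\eta'$ be the law of $[\bx]$ under $P_\eta$. By construction, $P'$ and $P_\eta'$ are at total variation distance at most $\delta(\eta)$. By \eqref{eq:gap} and \eqref{eq:scale},
\[
D(P_\eta'\|P^*)\le c-d\log(1-\delta(\eta))-\Psi(P_\eta).
\]
Since $\bar c=c$, the right side tends to zero as $\eta\to0$ by \eqref{eq:limit}. Pinsker's inequality gives $P'=P^*$.

\end{document}
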